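\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Consensus with Bounded Space:\\ The Phase Transition in Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many communications $n$ nodes with $s$ states each need in order to agree on their majority bit, when a node decides at each ring of its Poisson clock whether to call a random other node. The majority has a fixed positive advantage, and protocols may depend on $n$. Let $L=\log_2\ln n$. The optimal cost was known to be $\Theta(n\log n/s)$ for $s\le L-O(1)$ and $\Theta(n)$ once $s$ is of order $L^3$. In between, the bounds were a factor $\log n/s$ apart.

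We locate the transition and find its shape. For nodes that toss no coins, the lower bound $\Omega(n\log n/s)$ persists up to $s=L+\log_2L$. From there to $s=2L-\log_2L$, the optimal cost is $\Theta(n\log^2 n/2^s)$, so it falls geometrically with the number of states until it reaches $n\log\log n$.

For nodes that may toss coins of arbitrary bias, we find the tradeoff between memory, time and communication. When $s$ exceeds a constant and the deadline $T$ satisfies $C\ln n\le T\le \ln^2 n/(s2^{s/2})$, the optimal cost is $\Theta(n\log^2n/(2^{s/2}T))$. In particular, with such coins a constant number of states suffices for $O(n)$ communications, and the optimal time for this is $\Theta(\log^2 n)$.
\end{abstract}

\section{Introduction}

A population protocol~\cite{AADFP} is a computation carried out by $n$ identical finite automata that meet in random pairs. The model is used for sensor networks and chemical reactions, and its benchmark task is \emph{consensus}: every node receives a bit, and all nodes must end up believing the bit that was more common. The three state protocol~\cite{AAE,PVV} does this in time $O(\log n)$ with $\Theta(n\log n)$ interactions.

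When opening a connection is the expensive operation, most nodes should be quiet most of the time. Fanti, Holden, Peres and Ranade~\cite{FHPR} proposed the following model for this question. Each node has a state from a set $S$ of size $s$ and a unit rate Poisson clock. When the clock rings, the node either updates its state silently or \emph{calls} a uniformly random other node, in which case both nodes update according to the pair of states. We say a protocol is \emph{coin-free} if the decision to call and the new states are functions of the states involved, as in~\cite{FHPR}. In a \emph{randomized} protocol they may be drawn from arbitrary distributions that depend on those states.

Every state carries a belief in $\{0,1,?\}$. A node with input $b$ starts in a state $F_b$ with belief $b$. The input has \emph{advantage} $\rho$ if $\lceil(1+\rho)n/2\rceil$ nodes hold the majority bit. \emph{Consensus} is reached at the first time after which all nodes believe the majority bit forever, and the \emph{cost} is the number of calls up to that time. The consensus is \emph{terminal} if the nodes are in states that never call and never change. We fix $\rho\in(0,1)$ and take $n$ large. Protocols may depend on $n$ and $\rho$, constants depend only on $\rho$, and w.h.p.\ means with probability $1-o(1)$. Throughout,
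\[ L=\log_2\ln n .\]

It was shown in~\cite{FHPR} that coin-free protocols need $\Omega(n\log n/s)$ calls when $s\le L-O(1)$, and that $O(n)$ calls suffice with $O(L^3)$ states. Br\^anzei and Peres~\cite{BP} matched this lower bound. For $s=O((\log n)^\theta)$ with $\theta<1/2$, their protocol reaches consensus w.h.p.\ in time $O(\log n)$ with $O(n\log n/s)$ calls. Thus somewhere between $L$ and $L^3$ states, the number of calls per node drops from $(\log n)^{1-o(1)}$ to a constant. These results do not say where the drop occurs or how steep it is.

Our main result answers both questions. It determines the cost up to a constant factor all the way down to $n\log\log n$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $2\le s\le 2L-\log_2L$.
\begin{enumerate}
\item[(a)] Suppose a coin-free protocol with $s$ states reaches consensus at cost at most $Kn$ with probability at least $1/2$ on each of the two inputs with advantage $\rho$. Then
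\[ K=\Omega\Bigl(\min\Bigl\{\frac{\log n}{s},\ \frac{\log^2n}{2^s}\Bigr\}\Bigr).\]
\item[(b)] There is a constant $C$ such that for $s\ge L+C$, some coin-free protocol with $s$ states reaches terminal consensus w.h.p.\ in time $O(\log n)$ with $O(n\log^2n/2^s)$ calls, on every input with advantage at least $\rho$.
\end{enumerate}
\end{theorem}

\begin{remark}
The two terms in the minimum cross at $s=L+\log_2L+O(1)$. For $s\ge L-O(1)$ the best earlier lower bound was $\Omega(n)$, and for $s=o(L^3)$ the best earlier upper bound was that of~\cite{BP}. The bounds are now as follows.
\begin{center}\upshape
\begin{tabular}{l|l|l}
Number of states & Lower bound & Upper bound\\ \hline
$s\le L+\log_2L$ & $\Omega(n\log n/s)$ & $O(n\log n/s)$ \cite{BP}\\
$L+\log_2L\le s\le 2L-\log_2L$ & $\Omega(n\log^2n/2^s)$ & $O(n\log^2n/2^s)$\\
$s\ge 2L-\log_2L$ & $\Omega(n)$ \cite{FHPR} & $O(n\log\log n)$
\end{tabular}
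\end{center}
\end{remark}

In a chemical reaction network the rate constants are part of the design, so it is natural to allow arbitrary transition probabilities. This changes the answer. Time can now be traded for communication, and we find the exchange rate.

\begin{theorem}\label{thm:rand}
There are constants $s_0,C_0$ such that the following holds whenever
\[ s\ge s_0\qquad\text{and}\qquad C_0\ln n\le T\le \frac{\ln^2n}{s\,2^{s/2}} .\]
The optimal cost of reaching consensus by time $T$ with a randomized protocol with $s$ states is
\[ \Theta\Bigl(\frac{n\log^2n}{2^{s/2}\,T}\Bigr).\]
The lower bound requires success only with probability $1/2$ on each of the two inputs with advantage $\rho$. The upper bound gives terminal consensus w.h.p.\ on every input with advantage at least $\rho$.
\end{theorem}

At $T=\Theta(\log n)$ the cost is $n\log n/2^{s/2}$, in place of the $n\log n/s$ achieved in~\cite{BP} in the same time. The protocol uses probabilities that depend on $n$, and Section~\ref{sec:concl} explains why it must.

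\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] For suitable constants $C,c>0$ and $CL\le K\le c\ln n/L$, the least number of states with which a coin-free protocol reaches consensus w.h.p.\ at cost at most $Kn$ is $2L-\log_2K+O(1)$.
\item[(ii)] The least number of states with which a coin-free protocol reaches terminal consensus w.h.p.\ is $L+O(1)$.
\item[(iii)] A randomized protocol with $O(1)$ states reaches consensus w.h.p.\ with $O(n)$ calls in time $O(\log^2n)$. No protocol with $O(1)$ states and $O(n)$ calls does so in time $o(\log^2 n)$.
\end{enumerate}
\end{corollary}

\paragraph{Algorithm}
One protocol gives both upper bounds. Its parameters are integers $k\ge0$ and $\ell\ge1$ and probabilities $\delta,\lambda\in(0,1]$. It is coin-free when $\delta=\lambda=1$. There are $k+2\ell+8$ states, where $b\in\{0,1\}$:
\begin{itemize}
\item \emph{fresh} states $F_b$, \emph{junta} states $J_0,\dots,J_k$, \emph{witness} states $W_b$, and an \emph{idle} state $D$;
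\item \emph{advocate} states $A_{b,i}$ with level $0\le i<\ell$, where advocates of level $0$ are called \emph{scouts};
\item \emph{terminal} states $Z_b$.
\end{itemize}
States indexed by $b$ have belief $b$, and the others have belief $0$. Terminal nodes never call. Witnesses and idle nodes call with probability $\lambda$ at each ring, and all other nodes call at every ring. A caller that reaches $Z_b$ becomes $Z_b$. If the responder is not terminal, the following updates apply, and in all remaining cases nothing changes.
\begin{enumerate}
\item A caller $F_b$ that reaches a fresh node becomes $J_0$ with probability $\delta$, and $D$ otherwise. If it reaches a node that is not fresh, it becomes $W_b$.
\item A caller $J_i$ with $i<k$ becomes $J_{i+1}$ if it reaches $J_i$, and $D$ otherwise.
\item A caller $J_k$ becomes $D$. If the responder is $W_b$, the responder becomes $A_{b,0}$.
\item If a scout $A_{b,0}$ calls $W_b$, the responder becomes $A_{b,0}$. If it calls $W_{1-b}$, both become $D$.
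\item A caller $A_{b,i}$ that reaches $A_{b,j}$ with $j\ge i$ moves up one level. From level $\ell-1$ it moves to $Z_b$.
\end{enumerate}
The performance is governed by
\[ h=2^k\ln(2/\delta).\]

\begin{proposition}\label{prop:alg}
There are constants $0<c_1\le 1/70$ and $C_1\ge1$ such that the following holds. Suppose
\begin{equation}\label{eq:param}
\max\{\ell,\,8\ln\ln n\}\le h\le c_1\ln n,\qquad 2^\ell h\ge4\ln n,\qquad \lambda\ge1/\ln n .
\end{equation}
Then on every input with advantage at least $\rho$, the protocol reaches terminal consensus w.h.p.\ by time $C_1\lambda^{-1}\ln n$, with $O(n(\lambda h+\ell))$ calls in total.
\end{proposition}

\subsection{Overview}

The junta seeds scouts of both bits at density $e^{-\Theta(h)}$. A scout that calls a witness doubles if their bits agree and dies otherwise. So the majority scouts form a supercritical branching process and the minority scouts a subcritical one. The execution has three phases:
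\begin{description}
\item[I.] The majority advocates reach constant density in time $O(h)$.
\item[II.] A constant fraction of the nodes become terminal in $O(\ell)$ further time.
\item[III.] The remaining nodes find a terminal node, using $O(1)$ calls each on average.
\end{description}
Meanwhile the minority advocates stay at density about $e^{-h}$. Each level roughly squares this density, so none of them becomes terminal once $2^\ell h\ge4\ln n$. In the coin-free case this requires $k+\ell\approx L$. The junta levels serve both bits, while each advocate level is needed twice. Hence $s\approx k+2\ell\approx 2L-k$, and the cost is about $2^kn$.

\medskip
{\bf The lower bounds} show that every protocol has this structure. A cheap protocol must soon put many nodes in a state from which they stop calling. On the opposite input that state must have density below $n^{-1/5}$, since nodes that have stopped calling are expensive to correct. One additional state can at most square a density, so a long chain of states must lead to it.

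We attach to each input a \emph{core}, consisting of the states that the protocol really uses on that input by a time $u$. In the coin-free case, the core of input $0$ needs about $L$ states. On input $0$ all of them have density $e^{-O(u)}$, so the core of input $1$ needs about $L-\log_2u$ \emph{further} states. To obtain the cost up to a constant, we also show that states spent on waiting quietly lose more than they gain.

\subsection{Related literature}

The closest works are~\cite{FHPR} and~\cite{BP}. From~\cite{FHPR} we take the use of levels to square an error, the final phase in which nodes pull the answer from terminal nodes, and the coupon collector argument for nodes that have stopped calling. As in~\cite{PVV,BP}, we first study a differential equation and then pass to the random system by the method of Kurtz~\cite{Kurtz}. The protocol of~\cite{BP} is written with a random choice of leaders and fair coins, and its authors refer to~\cite{FHPR} for drawing randomness from the interactions. We quote it for comparison, and our proofs do not use it.

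Updates 1 and 2 are a variant of the junta election of G\k{a}sieniec and Stachowiak~\cite{GS}. That every producible state quickly becomes abundant when there are few states goes back to Doty~\cite{Doty} and Alistarh et al.~\cite{AAEGR}, and it underlies the lower bound in~\cite{FHPR}. That argument stops at $L$ states. Our lower bounds pass this point by comparing the two inputs after the protocol has run for a while. Very small transition probabilities are a classical device in finite memory testing~\cite{HC}.

G\k{a}sieniec, Grodzicki and Stachowiak~\cite{GGS} recently proved lower bounds of $L-O(1)$ states for phase clocks and adaptive majority. For adaptive majority their bound becomes $2L-O(1)$ if the input bit, which each node retains, is counted as part of the state. Our nodes may forget their inputs, and the factor two here comes from the communication budget. For space and time in exact majority see~\cite{AAG,DEG}, and for the tradeoff between time and sample size in synchronous dynamics see~\cite{DRSSV}.

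\section{Deterministic system}\label{sec:det}

Any protocol is described by a list of \emph{rules}. A rule is a silent update $q\to q'$ or a call $(q,r)\to(q',r')$, where $q$ is the state of the node whose clock rings. We include updates that change nothing. The states on the left are the \emph{reactants} and those on the right are the \emph{products}. The \emph{probability} $\pi_R>0$ of a rule $R$ is the chance that it is applied at a ring of a node in state $q$, given (for a call) that the node it would reach is in state $r$.

For a probability vector $x$ on $S$, the \emph{flux} $\phi_R$ is $\pi_Rx_q$ for a silent update and $\pi_Rx_qx_r$ for a call. In the \emph{deterministic system}, $\dot x_q$ is the flux that produces $q$ minus the flux that consumes $q$, both counted with multiplicity, and $x(0)$ is the initial distribution of states. The solution remains a probability vector, and we call $x_q$ the \emph{density} of $q$.

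\medskip
\noindent\textbf{Notation}: Let $\kappa(t)$ be the total flux of calls, let $X_q(t)$ be the number of nodes in state $q$ in the random system, and put
\[ t_*=\tfrac1{60}\ln n .\]

\begin{lemma}\label{lem:approx}
Let $s\le\ln n$, let $\mathcal R$ be a set of rules, and let $N_{\mathcal R}(t)$ count their applications up to time $t$. W.h.p., for all $t\le t_*$,
\[ \Bigl\|\frac{X(t)}n-x(t)\Bigr\|_1+\Bigl|\frac{N_{\mathcal R}(t)}n-\int_0^t\sum_{R\in\mathcal R}\phi_R\Bigr|\le n^{-1/4}.\]
\end{lemma}
\begin{proof}
Append the counter as an extra coordinate. The vector field has the form $\sum_{q,r}x_qx_r\Delta_{qr}$ with $\|\Delta_{qr}\|_1\le5$, so it is $10$-Lipschitz in $\ell^1$ on the simplex. It differs by $O(1/n)$ from the drift of $(X,N_{\mathcal R})/n$. The martingale part of each coordinate has variance at most $4t_*/n$ at time $t_*$. By the inequalities of Doob and Markov, w.h.p.\ the martingale part has $\ell^1$ norm at most $n^{-0.45}$ throughout $[0,t_*]$. Gronwall's inequality bounds the error by $2n^{-0.45}e^{10t_*}\le n^{-1/4}$.
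\end{proof}

A node rings at rate one and is called at rate at most one, so the flux that consumes $q$ is at most $2x_q$. Hence for $t\le t'$ and any rule $R$ with product $q$,
\begin{equation}\label{eq:persist}
x_q(t')\ge e^{-2(t'-t)}x_q(t)\qquad\text{and}\qquad x_q(t')\ge e^{-2(t'-t)}\int_t^{t'}\phi_R .
\end{equation}
Define the \emph{depth} of a set $B$ of states at time $t$ to be $\max_{q\in B}\ln(1/x_q(t))$. By \eqref{eq:persist}, depth grows at rate at most $2$. In a coin-free protocol every state is either \emph{calling} or \emph{silent}, according to what a node in that state does when it rings.

\begin{lemma}\label{lem:depth}
Let $B$ have depth at most $H$ at time $t$. Suppose each of $q_1,\dots,q_d$ is a product of a rule of probability at least $\pi$ whose reactants lie in $B$ or earlier in the list. Then at time $t+d$ the depth of $B\cup\{q_1,\dots,q_d\}$ is at most
\begin{equation}\label{eq:depth1} 2^d\bigl(H+6+\ln(1/\pi)\bigr).\end{equation}
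If the protocol is coin-free and $d'$ of the states $q_i$ are silent, the depth is also at most
\begin{equation}\label{eq:depth2} 2^d(3/4)^{d'}(2H+16).\end{equation}
\end{lemma}
\begin{proof}
Let $H_i$ be the depth of $B_i=B\cup\{q_1,\dots,q_i\}$ at time $t+i$. During the next time unit, all states of $B_i$ have density at least $e^{-H_i-2}$. By \eqref{eq:persist}, $H_{i+1}\le2H_i+6+\ln(1/\pi)$, which gives \eqref{eq:depth1}.

In the coin-free case all rules have probability one. Let $H_i'\le H_i$ be the depth of the calling states of $B_i$ at time $t+i$, or $0$ if there are none. The first reactant of a call is a calling state, so $H_{i+1}\le H_i+H_i'+6$. Put $P_i=H_i+H_i'+16$. Then $P_{i+1}\le 2(H_i+H_i'+6)+16\le 2P_i$. If $q_{i+1}$ is silent, then also $H'_{i+1}\le H'_i+2$, and so
\[ P_{i+1}\le H_i+2H_i'+24\le\tfrac32P_i .\]
Since $P_0\le2H+16$, this gives \eqref{eq:depth2}.
\end{proof}

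We now specialize to our protocol. Until the proof of Proposition~\ref{prop:alg} is complete, we assume \eqref{eq:param} and, by symmetry, that the majority bit is $1$. It is held by a fraction $p=(1+\rho')/2$ of the nodes, where $\rho'\ge\rho$. We track the following densities:
\begin{itemize}
\item $f$, $w$ and $y$: all fresh nodes, all witnesses, and all terminal nodes;
\item $g_i$: the junta state $J_i$;
\item $\alpha_i$ and $\beta_i$: the states $A_{1,i}$ and $A_{0,i}$, with $\alpha=\sum_{i<\ell}\alpha_i$ and $\beta=\sum_{i<\ell}\beta_i$.
\end{itemize}

\begin{lemma}\label{lem:ode}
We have $f(t)=e^{-t}$. The total flux into $J_i$ equals $\int_0^\infty g_i$ and is at most $(\delta/2)^{2^i}$. In particular, $\int_0^\infty g_k\le e^{-h}$. Moreover,
\begin{align}
\dot w&=f(1-f-y)-w(g_k+\alpha_0+\beta_0+\lambda y),\label{eq:w}\\
\dot\alpha_0&=pwg_k+\alpha_0(\rho'w-\alpha-y),\label{eq:a0}\\
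\dot\beta_0&=(1-p)wg_k-\beta_0(\rho'w+\beta+y),\label{eq:b0}
\end{align}
and
\begin{equation}\label{eq:ineq}
\dot\alpha\le g_k+\alpha_0,\qquad \dot\beta\le g_k,\qquad \dot\alpha+\dot y\ge\rho w\alpha_0,\qquad \dot y\ge(f+\lambda w)y .
\end{equation}
\end{lemma}
\begin{proof}
Fresh and junta nodes leave their state at their next ring and not before. So $f=e^{-t}$, $\dot g_0=\delta f^2-g_0$ and $\dot g_{i+1}=g_i^2-g_{i+1}$. If $\mu_i$ is the total flux into $J_i$, then $\int_0^\infty g_i=\mu_i$ and $g_i\le\mu_i$. Thus $\mu_0=\delta/2$ and $\mu_{i+1}\le\mu_i^2$.

A fresh caller becomes a witness if the responder is neither fresh nor terminal. A witness of either bit is removed when $J_k$ or a scout calls it, or when it calls a terminal node. This gives \eqref{eq:w}, and shows that $W_1$ and $W_0$ have densities $pw$ and $(1-p)w$ at all times. Update 4 therefore contributes $\rho'w\alpha_0$ to $\dot\alpha_0$ and $-\rho'w\beta_0$ to $\dot\beta_0$. A scout also leaves its state when it reaches an advocate of its own bit or a terminal node, which gives \eqref{eq:a0} and \eqref{eq:b0}.

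For \eqref{eq:ineq}, note that advocates are created only by updates 3 and 4, and that apart from update 4 they disappear only by becoming terminal. The last inequality counts fresh nodes and witnesses that reach a terminal node.
\end{proof}

\section{Phases I and II}

Let $\eta=\rho/20$, and let $T_1$ be the first time at which $\alpha+y=\eta$.

\begin{proposition}\label{prop:I}
We have $T_1=O(h)$ and $\int_0^{T_1}\alpha=O(1)$.
\end{proposition}
\begin{proof}
We first check that witnesses remain plentiful. By Lemma~\ref{lem:ode}, for $t\le T_1$,
\[ \int_0^t wg_k\le e^{-h},\qquad \int_0^tw\alpha_0\le\frac\eta\rho,\qquad \int_0^tw\beta_0\le\frac{e^{-h}}\rho,\qquad \int_0^t(f+\lambda w)y\le\eta .\]
The third bound comes from integrating \eqref{eq:b0}. Now \eqref{eq:w} gives, for $2\le t\le T_1$,
\[ w(t)\ge\tfrac12(1-e^{-t})^2-\tfrac1{10}-o(1)\ge\tfrac14 .\]
By \eqref{eq:a0},
\begin{equation}\label{eq:grow}
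\dot\alpha_0\ge(\rho/4-\eta)\alpha_0=\rho\alpha_0/5\qquad\text{for }2\le t\le T_1 .
\end{equation}
Apply Lemma~\ref{lem:depth} at time $0$ with $B=\{F_1\}$, $H=\ln2$, $\pi=\delta$ and the list $J_0,W_1,J_1,\dots,J_k,A_{1,0}$. It gives $\alpha_0(k+3)\ge e^{-80h}$. Since $\alpha_0\le1$, we conclude that $T_1\le k+3+400h/\rho=O(h)$.

For $t\le2$, the inequality $\dot\alpha\le g_k+\alpha$ gives $\alpha(t)\le e^{2-h}$. For $2\le t\le T_1$, \eqref{eq:grow} gives $\alpha_0(t)\le e^{-\rho(T_1-t)/5}$, so by \eqref{eq:ineq},
\[ \alpha(t)\le9e^{-h}+(5/\rho)\,e^{-\rho(T_1-t)/5}.\]
The integral of the right side over $[0,T_1]$ is $O(1)$.
\end{proof}

\begin{proposition}\label{prop:II}
Let $T_2=T_1+8\ell/\eta^2$. Then $y(T_2)\ge\eta/2$ and $\int_0^{T_2}\kappa=O(\lambda h+\ell)$.
\end{proposition}
\begin{proof}
Consider the potential $\Psi=\sum_{i<\ell}i\alpha_i+\ell y$, which lies in $[0,\ell]$. No update decreases it, since only advocates of level $0$ can become idle. Update 5 gives
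\[ \dot\Psi\ge\sum_{i\le j<\ell}\alpha_i\alpha_j\ge\alpha^2/2 .\]
Both $y$ and $\alpha+y$ are nondecreasing. If $y(T_2)<\eta/2$, then $\alpha>\eta/2$ on $[T_1,T_2]$ and $\Psi$ increases by more than $\ell$, which is impossible.

Next, $\kappa\le f+\sum_ig_i+\alpha+\beta+\lambda$. The first two terms have bounded integrals by Lemma~\ref{lem:ode}. The integral of $\alpha$ up to $T_2$ is $O(1)+(T_2-T_1)=O(\ell)$. Finally $\beta\le e^{-h}$ by \eqref{eq:ineq}, and $T_2=O(h)$.
\end{proof}

We choose $c_1\le1/70$ small enough that \eqref{eq:param} implies $T_2\le t_*$ and $k+2\ell+8\le\ln n$.

\section{Random System}

Lemma~\ref{lem:approx} transfers Phases I and II to the random system. It cannot show that no node at all enters the wrong terminal state, so we prove this directly.

\begin{lemma}\label{lem:scouts}
W.h.p.\ at most $(16/\rho)\,ne^{-h}$ nodes ever enter $A_{0,0}$.
\end{lemma}
\begin{proof}
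Let $N_J$ be the number of nodes that ever enter $J_k$. By Lemmas~\ref{lem:approx} and~\ref{lem:ode}, w.h.p.\ at most $ne^{-h}+n^{3/4}$ do so by time $t_*$. A node that does so later has rung at most $k$ times by $t_*$. This has probability $n^{-1/60+o(1)}$, because $k=O(\log\log n)$. Since $e^{-h}\ge n^{-1/70}$, we get $N_J\le3ne^{-h}$ w.h.p.

By symmetry we may assign the input bits to the nodes in uniformly random order. The bit of a node affects only the index of its own state until the node, as a witness, is called by $J_k$ or by a scout. We reveal the bit at that moment, when the node also stops being a witness. Given the past, each revealed bit is then uniform among the unrevealed ones.

Call a revelation \emph{early} if it occurs before the fraction of ones among the unrevealed bits first drops below $1/2+\rho/4$. By Hoeffding's inequality for sampling without replacement and a union bound, w.h.p.\ at most $\ln^2n$ revelations are not early.

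Record the early revelations made by scouts of bit $0$ as $\xi_1,\xi_2,\dots,\xi_{r^*}$, writing $+1$ for a one and $-1$ for a zero, and extend the sequence by $+1$'s. Each term has conditional mean at least $\rho/2$. By Azuma's inequality, w.h.p.\ $\xi_1+\dots+\xi_r\ge\rho r/4$ for all $r\ge\ln^2n$.

Among the first $r^*$ terms, each $+1$ destroys a scout of bit $0$ and each $-1$ creates one. The only other source of such scouts is update 3. Hence $\xi_1+\dots+\xi_{r^*}\le N_J$, and so $r^*\le\ln^2n+4N_J/\rho$. The number of entries into $A_{0,0}$ is at most $N_J+r^*+\ln^2n$, which is at most $(16/\rho)ne^{-h}$.
\end{proof}

\begin{proposition}\label{prop:safe}
W.h.p.\ no node enters $Z_0$ by time $T_3=\ln^3n$.
\end{proposition}
\begin{proof}
For $i<\ell$, let $N_i$ count the entries into $A_{0,i}$ by time $T_3$. Let $N_\ell$ count the entries into $Z_0$ through update 5 by that time. It suffices to show $N_\ell=0$. An advocate of level at least $i$ has passed through level $i$, so the compensator of $N_{i+1}$ is at most $T_3N_i^2/n$.

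If a counting process $N$ has continuous compensator $\Lambda$, then $2^Ne^{-\Lambda}$ is a supermartingale. At any fixed time this gives the first of the bounds
\begin{equation}\label{eq:count}
\mathbb P(N\ge2a+\ln^2n,\ \Lambda\le a)\le2^{-\ln^2n},\qquad \mathbb P(N\ge1,\ \Lambda\le a)\le a .
\end{equation}
The second follows by stopping when $\Lambda$ exceeds $a$. Put
\[ \nu_i=\max\Bigl\{\frac{n\exp(-2^{i-1}h)}{4T_3},\ n^{1/3}\Bigr\}.\]
Since $h\ge8\ln\ln n$, Lemma~\ref{lem:scouts} gives $N_0\le\nu_0$ w.h.p. Both $2T_3\nu_i^2/n$ and $\ln^2n$ are at most $\nu_{i+1}/2$. By \eqref{eq:count} and a union bound over the levels, w.h.p.\ $N_i\le\nu_i$ for all $i<\ell$. Since $2^\ell h\ge4\ln n$, we have $\nu_{\ell-1}=n^{1/3}$. The second bound in \eqref{eq:count}, with $a=T_3n^{-1/3}$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
By Proposition~\ref{prop:II} and Lemma~\ref{lem:approx}, w.h.p.\ at time $T_2$ there are at least $\eta n/3$ terminal nodes, and $O(n(\lambda h+\ell))$ calls have been made. Phase III now begins. Every later call makes its caller terminal with conditional probability at least $\eta/3$, so w.h.p.\ there are $O(n)$ later calls.

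Every nonterminal node becomes terminal at rate at least $\lambda\eta/3$. So with probability at least $1-1/n$, all nodes are terminal by time $T_2+6\ln n/(\lambda\eta)$. This time is at most $C_1\lambda^{-1}\ln n\le T_3$. By Proposition~\ref{prop:safe}, all nodes are then in $Z_1$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
For Theorem~\ref{thm:main}(b), take
\[ \delta=\lambda=1,\qquad k=\lceil2L-s\rceil+16,\qquad \ell=\lfloor(s-k-8)/2\rfloor .\]
Then $h=\Theta(\ln^2n/2^s)$. We have $k+\ell\ge(s+k-9)/2\ge L+3$, so $2^\ell h\ge4\ln n$. The bound $s\le2L-\log_2L$ gives $h\ge8L\ge\ell$. The bound $s\ge L+C$ gives $\ell\ge1$ and $h\le c_1\ln n$ for large $C$. Thus \eqref{eq:param} holds and the cost is $O(nh)$.

For Theorem~\ref{thm:rand}, take $C_0\ge C_1$ and
\[ k=0,\qquad \ell=\lfloor(s-8)/2\rfloor,\qquad h=2^{7-s/2}\ln n,\qquad \delta=2e^{-h},\qquad \lambda=C_1\ln n/T .\]
Then $2^\ell h\ge4\ln n$ and $1/\ln n\le\lambda\le1$, and $h\le c_1\ln n$ for large $s_0$. The hypotheses give $2^{-s/2}\ln n\ge s$, so $h\ge2^7s\ge\ell$. This also gives $h\ge8\ln\ln n$ when $s\ge L$, while for $s<L$ we have $h\ge\sqrt{\ln n}$. So \eqref{eq:param} holds and consensus is reached by time $T$. The cost is as claimed, since $\lambda h$ has order $\ln^2n/(2^{s/2}T)$, which is at least $s\ge\ell$.
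\end{proof}

\section{Lower Bounds}

We now consider an arbitrary protocol with $2\le s\le2L$ states. \emph{Input $b$} is the input with majority bit $b$ and advantage $\rho$, and $x^b$ is the corresponding solution of the deterministic system. On both inputs, $\{F_0,F_1\}$ has depth at most $H_\rho=\ln(3/(1-\rho))$ at time $0$.

We treat two settings together. In the \emph{coin-free setting} there is no deadline, and we put $T=\infty$. In the \emph{randomized setting} there is a finite deadline $T\ge\ln n$. In both, we assume the protocol is \emph{$K$-efficient} for some $K$ with $3\le K\le\frac1{10}\ln n$. This means that on each input, with probability at least $1/2$, it reaches consensus by time $T$ at cost at most $Kn$.

\subsection{Traps}

An \emph{isolated} node is one that nobody calls. In the coin-free setting, a \emph{trap} is a silent state that lies on a cycle of silent updates, possibly of length one.

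In the randomized setting, start an isolated node in state $z$. Stop it when it first calls, or when it has been away from $z$ for $t_*$ consecutive time units. The number of its rings in state $z$ is geometric, so its total time in $z$ is exponential, with some mean $\gamma(z)\le\infty$. We call $z$ a \emph{trap} if $\gamma(z)\ge20T/\ln n$.

\begin{lemma}\label{lem:occ}
On each input $b$, the following hold.
\begin{enumerate}
\item[(a)] In the coin-free setting with $m$ silent states, the states that are not traps satisfy $\sum_z\int_0^{t_*}x^b_z\le3(m+1)K$.
\item[(b)] In the randomized setting, each state $z$ that is not a trap satisfies $\int_0^{t_*}x_z^b\le60KT/\ln n$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:persist}, the density of $F_{1-b}$ at time $t_*$ is $\Omega(n^{-1/30})$. By Lemma~\ref{lem:approx}, w.h.p.\ consensus has not been reached by then, so all calls up to $t_*$ are charged. The same lemma now gives $\int_0^{t_*}\kappa\le K+1$.

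Let $Q$ be the generator of an isolated node that is killed at its first call. Then $\dot x^b\le x^bQ+v(t)$ coordinatewise, where $v(t)\ge0$ is the flux of the products of calls and has total mass $2\kappa(t)$. The matrix $e^{tQ}$ is nonnegative and $1+2(K+1)\le3K$. So Duhamel's formula gives, for every set $B$ of states,
\[ \sum_{z\in B}\int_0^{t_*}x_z^b\le3K\max_q\sum_{z\in B}\int_0^{t_*}e^{tQ}(q,z)\,dt .\]
In case (a), before its first call an isolated node visits each silent state that is not a trap at most once, and it visits at most one calling state. So the maximum is at most $m+1$. In case (b), take $B=\{z\}$. After first hitting $z$, the node cannot complete an absence of length $t_*$ before time $t_*$. So the maximum is at most $\gamma(z)$.
\end{proof}

\begin{lemma}\label{lem:trap}
If $z$ is a trap whose belief is not $b$, then $x_z^b(t)<n^{-1/5}$ for all $t\le t_*$.
\end{lemma}
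\begin{proof}
Suppose $x^b_z(t)\ge n^{-1/5}$. By Lemma~\ref{lem:approx}, w.h.p.\ at least $n^{4/5}/2$ nodes are in state $z$ at time $t$. In the coin-free setting, let $U$ be the set of these nodes.

In the randomized setting, give each node its own coins for deciding to call and for silent updates. Let $U$ consist of those nodes in state $z$ at time $t$ that, if isolated from then on, would spend more than $2T$ time in $z$ before being stopped. Each belongs to $U$ independently with probability $e^{-2T/\gamma(z)}\ge n^{-1/10}$. In both settings, $|U|\ge n^{0.6}$ w.h.p.

Generate the responders after time $t$ from an independent sequence of uniform elements of $[n]$, skipping an entry when it equals the caller. Let $M=\lceil n\ln n/9\rceil>Kn$. W.h.p.\ the first $2M$ calls after time $t$ use at most $\frac13n\ln n$ entries. The expected number of nodes of $U$ missed by these entries is $(1+o(1))|U|n^{-1/3}$, and the events of being missed are negatively correlated. So w.h.p.\ some node of $U$ is missed. Let $v$ be the first such node.

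Let $\sigma_M$ be the time of the $M$-th call of the execution, and put $\sigma=\max\{t,\min\{T,\sigma_M\}\}$. If $\sigma=\infty$, we are in the coin-free setting and $v$ is never called. It returns to $z$ forever, so there is no consensus.

Suppose $\sigma<\infty$. If consensus is reached by time $T$ at cost at most $Kn$, then it is reached by time $\sigma$. By the strong Markov property, w.h.p.\ there are at most $M$ rings in $(\sigma,\sigma+t_*]$. So $v$ is not called in $(t,\sigma+t_*]$. We claim that $v$ visits $z$ during $[\sigma,\sigma+t_*]$. In the randomized setting this follows from $v\in U$ and $\sigma+t_*\le t+2T$. In the coin-free setting, $v$ was chosen without reference to the clocks after time $t$. So w.h.p.\ it rings at least $s$ times in this interval and goes around its cycle.

Thus the protocol succeeds on input $b$ with probability $o(1)$, a contradiction.
\end{proof}

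Applying Lemma~\ref{lem:trap} to both inputs, we see that for every trap $z$,
\begin{equation}\label{eq:sep}
\max_{t\le t_*}x_z^b(t)\ge\frac1{2s}\quad\Longrightarrow\quad \ln\frac{1}{x_z^{1-b}(t)}>\frac15\ln n\ \text{ for all }t\le t_* .
\end{equation}

\subsection{Cores}

A rule $R$ is \emph{$t$-heavy} on input $b$ if $\int_0^t\phi_R\ge e^{-3t}$ along $x^b$. The \emph{core} $G_b(t)$ is the smallest set that contains $F_0$ and $F_1$, and that contains the products of each $t$-heavy rule whose reactants it contains. It increases with $t$.

\begin{lemma}\label{lem:core}
Let $t\ge9\ln s+H_\rho$.
\begin{enumerate}
\item[(a)] On input $b$, the core $G_b(t)$ has depth at most $5t$ at time $t$.
\item[(b)] On input $b$, the states outside $G_b(t)$ have total density less than $1/(2s)$ throughout $[0,t]$.
\item[(c)] If $B\supseteq\{F_0,F_1\}$, then $G_b(t)\setminus B$ can be listed as in Lemma~\ref{lem:depth}, with $\pi=e^{-4t}$.
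\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:persist}. For (c), list the core in the order in which it is generated and omit the states of $B$. A $t$-heavy rule satisfies $\pi_Rt\ge e^{-3t}$, so $\pi_R\ge e^{-4t}$.

For (b), let $Y$ be the total density outside the core. There are at most $2s^4$ rules. A rule with all reactants inside the core and a product outside is not $t$-heavy, and it moves at most two nodes outside. A rule with a reactant outside the core increases the number of nodes outside by at most one, and these rules have total flux at most $2Y$. So for $t'\le t$,
\[ Y(t')\le4s^4e^{-3t}+2\int_0^{t'}Y .\]
Gronwall's inequality gives $Y(t')\le4s^4e^{-t}<1/(2s)$.
\end{proof}

Part (c) concerns only the rules of the protocol. We may therefore use it to generate the core of one input while running the system on the other.

\subsection{Coin-free protocols}

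\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose the protocol is $K$-efficient with $K=\varepsilon\min\{\ln n/s,\ \ln^2n/2^s\}$, for a small constant $\varepsilon>0$. Since $s\le2L-\log_2L$, we have $K\ge\varepsilon L$. Let $m$ be the number of silent states, and put
\[ u=6(m+1)K,\qquad G_b=G_b(u).\]
For small $\varepsilon$ and large $n$, we have $9\ln s+H_\rho\le u\le t_*-s$.

By Lemma~\ref{lem:occ}(a), on input $b$ the traps have total density at least $1/2$ at some time in $[0,u]$. So some trap $z_b$ reaches density $1/(2s)$ by time $u$. By Lemma~\ref{lem:core}(b), $z_b\in G_b$.

First run the system on input $1$, and generate $G_0$ from $\{F_0,F_1\}$ starting at time $0$. Let $m_1$ be the number of silent states generated. Since $z_0\in G_0$, \eqref{eq:sep} and \eqref{eq:depth2} give
\[ \tfrac15\ln n\le2^{|G_0|}(3/4)^{m_1}(2H_\rho+16).\]
Next run the system on input $0$. At time $u$ the set $G_0$ has depth at most $5u$. Generate $G_1\setminus G_0$ from it, and let $m_2$ be the number of silent states generated. Since $z_1\in G_1$,
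\[ \tfrac15\ln n\le2^{|G_1\setminus G_0|}(3/4)^{m_2}(10u+16).\]
If $m_3$ silent states lie in neither core, then $2^{|G_0\cup G_1|}\le2^s(3/4)^{m_3}$. Also $m_1+m_2+m_3\ge m-2$. Multiplying the two inequalities, we obtain
\[ \ln^2n=O\bigl(2^s(3/4)^m(m+1)K\bigr)=O(2^sK),\]
where the constant does not depend on $\varepsilon$. Since $2^sK\le\varepsilon\ln^2n$, this is a contradiction for small $\varepsilon$.
\end{proof}

\subsection{Randomized protocols}

With coins, a single state can both wait for a long time and make calls, so \eqref{eq:depth2} is not available. Instead we compare the cores at a geometric sequence of times.

Let $s$ and $T$ be as in Theorem~\ref{thm:rand}, and let $\varepsilon=10^{-6}$. Suppose, for a contradiction, that the protocol is $K$-efficient with $K=\varepsilon\ln^2n/(2^{s/2}T)$. We have $K\ge\varepsilon s\ge3$ for large $s_0$. Put
\[ u=\frac{240KT}{\ln n}=\frac{240\,\varepsilon\ln n}{2^{s/2}},\qquad t_j=2^ju,\qquad G_{b,j}=G_b(t_j).\]
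Then $4su\le t_*$. The hypotheses give $2^{-s/2}\ln n\ge C_0s$, so $u\ge9s+H_\rho$ for large $C_0$.

Let $j(b)$ be the least $j\ge0$ such that on input $b$ some trap $z_b$ reaches density $1/(2s)$ by time $t_j$.

\begin{lemma}\label{lem:size}
We have $2^{j(b)}\le2s$ and $z_b\in G_{b,j(b)}$. For $j<j(b)$, we have $|G_{b,j}|\ge2^j$.
\end{lemma}
\begin{proof}
Let $j<j(b)$ and $2^j\le2s$. Throughout $[0,t_j]$, the traps have total density at most $1/2$, and the states outside $G_{b,j}$ have total density at most $1/4$. By Lemma~\ref{lem:occ}(b), the density of each remaining state has integral at most $u/4$. So $t_j/4\le|G_{b,j}|\,u/4$, that is, $|G_{b,j}|\ge2^j$.

This is impossible when $s<2^j\le2s$, so $2^{j(b)}\le2s$. Finally $z_b\in G_{b,j(b)}$ by Lemma~\ref{lem:core}(b).
\end{proof}

Let $P_b=\bigcup_{j\ge0}(G_{b,j}\setminus G_{1-b,j})$ be the set of states that join the core of input $b$ strictly before they join the other core. Since cores increase, $P_0$ and $P_1$ are disjoint.

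\begin{lemma}\label{lem:scales}
For each $b$ and each $i$ with $0\le i\le\max\{j(0),j(1)\}$,
\[ \ln n\le60\,t_i\,2^{|P_b\setminus G_{1-b,i}|}+\sum_{j=i+1}^{j(b)}60\,t_j\,2^{|P_b\setminus G_{b,j-1}|}.\]
\end{lemma}
\begin{proof}
Run the system on input $1-b$. For $j\ge i$, let $H_j$ be the depth of $G_{b,j}$ at time $t_{j+1}$, and put $H_{i-1}=0$. Let $B_i=G_{1-b,i}$, and let $B_j=G_{1-b,j}\cup G_{b,j-1}$ for $j>i$. By Lemma~\ref{lem:core}(a), $B_j$ has depth at most $H_{j-1}+5t_j$ at time $t_j$.

Generate the $d_j$ states of $G_{b,j}\setminus B_j$ from $B_j$. This takes time $d_j\le s\le t_j$, and waiting until $t_{j+1}$ adds at most $2t_j$ to the depth. By Lemma~\ref{lem:core}(c) and \eqref{eq:depth1},
\[ H_j\le2^{d_j}(H_{j-1}+9t_j+6)+2t_j\le2^{d_j}(H_{j-1}+12t_j).\]
Let $J=\max\{i,j(b)\}$. Then $z_b\in G_{b,J}$ and $t_{J+1}\le4su\le t_*$. So \eqref{eq:sep} gives
\[ \tfrac15\ln n\le H_J\le12\sum_{j=i}^Jt_j\,2^{d_j+\dots+d_J}.\]
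The sets $G_{b,j}\setminus B_j$ are disjoint subsets of $P_b\setminus G_{1-b,i}$. For $j>i$, those with index at least $j$ also avoid $G_{b,j-1}$. This bounds the exponents as required.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rand}]
For $1\le j\le j(b)$, call the pair $(b,j)$ \emph{large} if
\begin{equation}\label{eq:large}
60\,t_j\,2^{|P_b\setminus G_{b,j-1}|}>2^{-j-1}\ln n .
\end{equation}
The pairs that are not large contribute at most $\frac12\ln n$ to the sum in Lemma~\ref{lem:scales}.

\smallskip
\noindent\emph{Case 1}: No pair is large. Taking $i=0$ gives $\ln n\le120\,u\,2^{|P_b|}$ for both values of $b$. Hence $\ln^2n\le120^2u^22^s$.

\smallskip
\noindent\emph{Case 2}: Some pair is large. Choose a large pair $(b,j)$ with $j$ maximal. Lemma~\ref{lem:scales}, applied to $1-b$ with $i=j$, gives
\[ \ln n\le120\,t_j\,2^{|P_{1-b}\setminus G_{b,j}|}.\]
The sets $P_{1-b}\setminus G_{b,j}$, $P_b\setminus G_{b,j-1}$ and $G_{b,j-1}$ are disjoint, and the last has at least $2^{j-1}$ elements by Lemma~\ref{lem:size}. Combining this inequality with \eqref{eq:large}, we get
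\[ \ln^2n\le120^2\,u^2\,8^j\,2^{s-2^{j-1}}\le32\cdot120^2u^22^s .\]

\smallskip
In both cases $1\le32\,(120\cdot240\,\varepsilon)^2$, which is false for $\varepsilon=10^{-6}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (i) is Theorem~\ref{thm:main} solved for $s$.

The upper bound in (ii) is Theorem~\ref{thm:main}(b) with $s=\lceil L+C\rceil$. The lower bound is due to~\cite{FHPR}, and it also follows from our lemmas. A terminal state with belief $0$ must be producible from $F_0$ and $F_1$. On input $1$ it has depth at most $2^s(H_\rho+6)$ at some time at most $s$, by \eqref{eq:depth1}. If $s\le L-C'$ for a large constant $C'$, then it appears w.h.p.\ by Lemma~\ref{lem:approx}, which prevents consensus.

The upper bound in (iii) is Theorem~\ref{thm:rand} with $s=s_0$ and the largest allowed $T$. For the lower bound, add unused states so that $s\ge s_0$, and raise the deadline to $C_0\ln n$ if it is smaller. If $T=o(\log^2n)$, then Theorem~\ref{thm:rand} gives cost $\omega(n)$.
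\end{proof}

\section{Concluding Remarks}\label{sec:concl}

For constant $s$, the protocol of Theorem~\ref{thm:rand} uses a coin whose bias $\delta$ is polynomially small in $n$. This cannot be avoided. Suppose a randomized protocol is $K$-efficient with $sKT\le\ln^2n/7200$, as ours is when $s$ is a large constant, and let $\pi$ be its smallest rule probability. By Lemma~\ref{lem:occ}(b), some trap reaches density $1/(2s)$ on input $0$ by time $t_*$. This trap is producible from $F_0$ and $F_1$, so \eqref{eq:depth1} on input $1$ and \eqref{eq:sep} give
\[ 2^s\bigl(H_\rho+6+\ln(1/\pi)\bigr)\ge\tfrac15\ln n .\]
Hence $\pi\le n^{-\Omega(1)}$.

We have not determined the coin-free cost for $s>2L-\log_2L$. There our results leave it between $\Omega(n)$ and $O(n\log\log n)$, until the linear protocol of~\cite{FHPR} applies. The remaining factor $\log\log n$ in our protocol comes from Phase II, during which a constant fraction of the nodes may call at every ring. We have also kept the advantage $\rho$ fixed, and we make no claim about advantages that vanish with $n$.

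\end{document}
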